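\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\title{The Price of Universality in the Quantum Sanov Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\maketitle

\begin{abstract}
In the quantum Sanov theorem the separating subspaces have to depend on the reference state. We determine how much must be known about that state. Suppose that a measurement on $n$ copies of a $d$-level system is given $m$ additional copies of the reference state instead of its description. Then a consistent empirical state, whose large deviations are governed by the quantum relative entropy for all reference states at once, exists if and only if $m/n\to\infty$.

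For open families of reference states with eigenvalues bounded away from zero we find the exact leading term of the loss in the separation rate. For a single null state it is $c\,n/m$, both almost everywhere and in the local minimax sense. The constant $c$ is half the gap between a variance and a Kubo--Mori variance, and it vanishes exactly when the two states commute. If they do not commute, tests which first measure the $m$ copies have a strictly larger constant. For the same families and a non-tracial null state, a classical description of the reference state which keeps the loss below $\delta$ takes $(d^2-d)\log_2(1/\delta)+O(1)$ bits.
\end{abstract}

\section{Introduction}

Stein's lemma says that the typical set of an i.i.d.\ source $P$ can be chosen so that its probability under a reference source $Q$ decays exponentially, at a rate equal to the relative entropy. Sanov's theorem adds two kinds of \emph{universality}. One typical set serves a whole family of sources $P$, and the same set is optimal against every reference source $Q$ (cf.\ \cite{hoeffding}). Both properties come from a single statistic, the empirical distribution, which can be computed without knowing either source.

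The quantum Stein's lemma is due to Hiai and Petz \cite{hp} and to Ogawa and Nagaoka \cite{on}. Bjelakovi\'c, Deuschel, Kr\"uger, Seiler, Siegmund-Schultze and Szko\l a \cite{sanov} showed that the first kind of universality survives in the quantum case; see also Hayashi \cite{hayashi-stein}. They also showed by two examples that the rest of the classical picture does not. Natural empirical states miss the relative entropy rate, and in general no typical subspace is optimal against all reference states.

Later work has studied what remains possible without knowing the reference state. Keyl \cite{keyl} computed the smaller rate function of a covariant empirical state; for recent results on covariant and universal tests see \cite{gmpw,hc,fvk}. Berta, Brand\~ao and Hirche \cite{bbh} and Mosonyi, Szil\'agyi and Weiner \cite{msw} proved that the rate against a family of reference states can be smaller than the rate against its worst member.

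In this article we ask what it costs to get the lost universality back. A reference state is often available as a source which can be sampled, for instance the background against which a signal is to be detected. We therefore give the test $m$ copies of the unknown reference state $\vphi$ in addition to the $n$ systems under examination. Classically $m=0$ suffices. We prove that in the quantum case Sanov's theorem holds in its original form, as a large deviation principle for one empirical state and all reference states, precisely when $m/n\to\infty$.

Our main result gives the exact price. Let $\vphi$ range over an open family of states with eigenvalues bounded away from zero. Then the best universal rate for separating a state $\psi$ from $\vphi$ is
\[
S(\psi,\vphi)-\frac{n}{2m}\bigl(\tr\vphi L^2-\tr\psi L\bigr)+o\Bigl(\frac nm\Bigr),
\qquad L=\frac{d}{dx}\log(\vphi+x\psi)\Big|_{x=0}.
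\]
This rate is attained on the whole family, and its coefficient can be improved only on a null set. We also treat sets of null states and finite block lengths. Under a non-degeneracy condition, the $\sqrt n$ term of Stein's lemma is recovered exactly when $m/n^{3/2}\to\infty$. Finally, if $\psi$ and $\vphi$ do not commute, the optimal test must use the additional copies coherently: estimating $\vphi$ first is worse, by a factor which can be arbitrarily large. We do not determine the exact loss at a fixed ratio $m/n$.

Classical tests with training data were studied by Gutman \cite{gutman}. The classical counterpart of our setting is that of Boroumand and Guill\'en i F\`abregas \cite{bg}, where training data improve the trade-off between the two error exponents. Quantum classification of a single system from training copies was analysed in \cite{gk}. The two variances in our formula correspond to the two quantum Fisher informations which Hayashi \cite{hayashi-fisher} distinguished in the large deviations of estimators. Their difference is called the quantum variance in \cite{fr}.

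The proof rests on an equivalence (Lemma \ref{dilution}). Up to polynomial factors, a universal test splits into a test of permutation symmetry and a test for the i.i.d.\ state obtained by mixing the two samples. For $m\gg n$ the second problem is local and can be solved to leading order. We use three known tools: the universal symmetric state \cite{hayashi-univ,ckr}, the one-shot bounds of Li \cite{li}, and complex interpolation in the manner of \cite{beigi,sbt}.

\section{A universal version of the quantum Sanov theorem}

Let $d\ge2$ and let $\St$ be the set of states on the $d\times d$ matrices. We identify states with density matrices and write $\tau(X)=\tr\tau X$. Logarithms are natural. We denote the trace norm by $\|\cdot\|$ and the Hilbert--Schmidt norm by $\|\cdot\|_2$. The relative entropy is $S(\psi,\vphi)=\tr\psi(\log\psi-\log\vphi)$ if the support of $\psi$ lies in that of $\vphi$, and $+\infty$ otherwise. We put $S(\Psi,\vphi):=\inf_{\psi\in\Psi}S(\psi,\vphi)$. A \emph{test} is an operator $0\le T\le\idn$, and
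\[
\beta_\eps(\rho,\tau):=\min\{\tau(T):\ T\text{ a test},\ \rho(T)\ge1-\eps\}.
\]
We begin with the result for a known reference state.

\begin{theorem}[\cite{sanov}]\label{known}
Let $\vphi\in\St$ and $\Psi\subseteq\St$. There are projections $P_n$ with $\psi^{\otimes n}(P_n)\to1$ for all $\psi\in\Psi$ and $-\frac1n\log\vphi^{\otimes n}(P_n)\to S(\Psi,\vphi)$. No sequence with the first property has a larger rate.
\end{theorem}

The last assertion is the converse part of Stein's lemma, and it holds for general tests as well \cite{on}.

Now suppose that we only know $\vphi\in\Phi$. We call $\Phi$ \emph{regular} if it is a non-empty open subset of $\St$ whose closure $\overline\Phi$ consists of faithful states. Let $m=m_n$. A sequence of tests $T_n$ on $n+m$ systems is \emph{$\Psi$-typical} if
\[
\lim_{n\to\infty}(\psi^{\otimes n}\otimes\vphi^{\otimes m})(T_n)=1\qquad\text{for all }\psi\in\Psi,\ \vphi\in\Phi .
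\]
Its \emph{separation rate} and its \emph{loss} at $\vphi$ are
\[
r(\vphi):=\liminf_{n\to\infty}-\frac1n\log\vphi^{\otimes(n+m)}(T_n),
\qquad \ell(\vphi):=S(\Psi,\vphi)-r(\vphi).
\]
The loss is non-negative, since someone who knows $\vphi$ can prepare the additional copies.

For $\psi\in\St$ and faithful $\vphi$ define
\[
L:=\int_0^\infty(\vphi+s)^{-1}\psi\,(\vphi+s)^{-1}ds,\qquad
v:=\tr\vphi L^2-1,\qquad w:=\tr\psi L-1,
\]
and
\[
c(\psi,\vphi):=\tfrac12(v-w).
\]
Since $\vphi(L)=1$, the number $v$ is the variance of $L$ in the state $\vphi$. The number $w=\int_0^1\tr\vphi^sL\vphi^{1-s}L\,ds-1$ is its Kubo--Mori variance.

Let $\lambda_i$ be the eigenvalues of $\vphi$ and let $\Lambda_{ij}:=\int_0^1\lambda_i^s\lambda_j^{1-s}ds$ be their logarithmic means. In an eigenbasis of $\vphi$ we have $L_{ij}=\psi_{ij}/\Lambda_{ij}$, so that
\begin{equation}\label{cformula}
c(\psi,\vphi)=\frac12\sum_{i,j}\frac{|\psi_{ij}|^2}{\Lambda_{ij}^2}\Bigl(\frac{\lambda_i+\lambda_j}2-\Lambda_{ij}\Bigr).
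\end{equation}
The logarithmic mean of two different numbers is smaller than their arithmetic mean. Hence $c(\psi,\vphi)\ge0$, with equality if and only if $\psi$ and $\vphi$ commute.

Our main result reads as follows.

\begin{theorem}[Price of universality]\label{main}
Let $\Phi$ be regular, let $\Psi\subseteq\St$ be closed and non-empty, and let $m=\lceil\kappa n\rceil$.
\begin{enumerate}
\item There is a constant $C$, depending only on $d$ and $\Phi$, such that for each $\kappa\ge C$ some $\Psi$-typical sequence of projections satisfies
\[
r(\vphi)\ge\min_{\psi\in\Psi}\Bigl(S(\psi,\vphi)-\frac{c(\psi,\vphi)}{\kappa}\Bigr)-\frac C{\kappa^2}
\qquad\text{for all }\vphi\in\Phi .
\]
\item Let $\vphi\in\Phi$ be such that $S(\cdot,\vphi)$ has a unique minimizer $\psi$ in $\Psi$. Then for every neighbourhood $U\subseteq\Phi$ of $\vphi$,
\[
\liminf_{\kappa\to\infty}\ \kappa\,\inf_{\{T_n\}}\ \sup_{\sigma\in U}\ell(\sigma)\ \ge\ c(\psi,\vphi),
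\]
where the infimum runs over all $\Psi$-typical sequences of tests.
\item Let $\Psi=\{\psi\}$, let $\kappa_j\to\infty$, and let $\ell_j$ be the loss of any typical sequence with ratio $\kappa_j$. Then $\limsup_j\kappa_j\ell_j(\vphi)\ge c(\psi,\vphi)$ for Lebesgue almost every $\vphi\in\Phi$.
\end{enumerate}
\end{theorem}

The minimizer in item 2 is always unique if $\Psi$ is convex. In general it is unique for almost every $\vphi$: the quantity $S(\Psi,\vphi)$ is a concave function of $\log\vphi$, and each minimizer $\psi$ yields a supergradient $-\psi$.

Items 1 and 2 match as $U$ shrinks to $\vphi$, because the minimizers in item 1 then converge to $\psi$ for $\kappa\to\infty$. A lower bound at every single $\vphi$ is impossible, since a test may be tailored to one reference state.

In item 3 we may use the same test for all $j$ and ignore the surplus copies. So if $m=O(n)$ and $\psi\neq\idn/d$, \emph{every typical sequence is strictly suboptimal at almost every reference state in $\Phi$}.

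The same constant governs the whole range $n\ll m\ll n^2/\log n$. For $\psi\in\St$ and $\eps\in(0,1)$ put
\[
R(n,m):=\inf_T\ \sup_{\vphi\in\Phi}\ \log\frac{\vphi^{\otimes(n+m)}(T)}{\beta_\eps(\psi^{\otimes n},\vphi^{\otimes n})},
\]
where $T$ runs over the tests with $(\psi^{\otimes n}\otimes\vphi^{\otimes m})(T)\ge1-\eps$ for all $\vphi\in\Phi$. This compares the best universal test with the best test for a known $\vphi$. It is non-negative and non-increasing in $m$. Let
\[
V(\psi,\vphi):=\tr\psi(\log\psi-\log\vphi)^2-S(\psi,\vphi)^2 .
\]

\begin{theorem}\label{finite}
Let $\Phi$ be regular and assume $V(\psi,\cdot)>0$ on $\overline\Phi$. Put $c_*:=\sup_{\vphi\in\Phi}c(\psi,\vphi)$. For each $\gamma>0$ there is $C=C(\gamma,\eps,\psi,\Phi)$ such that
\[
\Bigl|R(n,m)-c_*\frac{n^2}m\Bigr|\le\gamma\,\frac{n^2}m+C\log n
\qquad\text{for all } n\ge C,\ m\ge Cn .
\]
In particular, if $\psi\neq\idn/d$, then $R(n,m_n)=o(\sqrt n)$ if and only if $m_n/n^{3/2}\to\infty$.
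\end{theorem}

For faithful $\psi$ the assumption on $V$ just means $\psi\notin\overline\Phi$.

Next we turn to empirical states. An \emph{estimator} is a sequence of measurements on $n+m_n$ systems with outcomes in $\St$. It is \emph{consistent on $\Phi$} if, for all $\psi\in\St$ and $\vphi\in\Phi$, its outcome in the state $\psi^{\otimes n}\otimes\vphi^{\otimes m}$ converges to $\psi$ in probability. Let $\Prob_{n,\vphi}$ denote the law of the outcome in the state $\vphi^{\otimes(n+m)}$.

\begin{theorem}[Sanov's theorem for empirical states]\label{empirical}\mbox{}
\begin{enumerate}
\item The following are equivalent.
\begin{enumerate}
\item $m_n/n\to\infty$.
\item There is an estimator, consistent on $\St$, such that for every $\vphi\in\St$ the laws $\Prob_{n,\vphi}$ satisfy the large deviation principle with speed $n$ and rate function $S(\cdot,\vphi)$.
\end{enumerate}
\item Let $\Phi$ be regular. There is $C$ such that for $m=\lceil\kappa n\rceil$ with $\kappa\ge C$ some estimator, consistent on $\Phi$, satisfies
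\[
\limsup_{n\to\infty}\frac1n\log\Prob_{n,\vphi}(\Psi)\le-\min_{\psi\in\Psi}\Bigl(S(\psi,\vphi)-\frac{c(\psi,\vphi)}\kappa\Bigr)+\frac C{\kappa^2}
\]
for all $\vphi\in\Phi$ and all closed non-empty $\Psi\subseteq\St$.
\end{enumerate}
\end{theorem}

All three theorems are based on the next lemma. Given $\psi,\vphi,n,m$ we write from now on
\[
N:=n+m,\qquad p:=\frac nN,\qquad \rho:=\psi^{\otimes n}\otimes\vphi^{\otimes m},\qquad \chi:=p\psi+(1-p)\vphi .
\]
An operator on $N$ systems is \emph{symmetric} if it commutes with all permutations of the systems. We denote by $\overline T$ the average of $T$ over these permutations.

\begin{lemma}\label{dilution}
Let $\vphi$ be faithful, $m\ge1$ and $0<\eps<\eps'<1$.
\begin{enumerate}
\item For each test $T$ with $\rho(T)\ge1-\eps$ there is a test $E$ such that
\[
\chi^{\otimes N}(E)\ge\frac{(\eps'-\eps)^2}{4(N+1)},\qquad
\sigma^{\otimes N}(T)\ge\tfrac12\,\beta_{\eps'}(\rho,\chi^{\otimes N})\,\sigma^{\otimes N}(E)\quad\text{for all }\sigma\in\St .
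\]
\item For each test $E$ with $\chi^{\otimes N}(E)\ge1-(N+1)^{-3}$ there is a test $T$ such that
\[
\rho(T)\ge1-\eps-\frac4N,\qquad
\sigma^{\otimes N}(T)\le(N+1)^{d^2+3}\beta_{\eps}(\rho,\chi^{\otimes N})\,\sigma^{\otimes N}(E)\quad\text{for all }\sigma\in\St .
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}
Expand $\chi^{\otimes N}$ and keep the terms with exactly $n$ factors $\psi$. They are permutations of $\rho$, and their total weight is $\binom Nnp^n(1-p)^m\ge1/(N+1)$. Hence
\begin{equation}\label{transfer}
\rho(A)\le(N+1)\,\chi^{\otimes N}(A)\qquad\text{for all symmetric }A\ge0 .
\end{equation}

1. Put $\beta':=\beta_{\eps'}(\rho,\chi^{\otimes N})>0$, and let $E$ be the spectral projection of $\overline T$ for $[\beta'/2,1]$. Then
\[
\sigma^{\otimes N}(T)=\sigma^{\otimes N}(\overline T)\ge\tfrac12\beta'\sigma^{\otimes N}(E).
\]
Since $E$ is symmetric, the test $T':=(\idn-E)T(\idn-E)$ satisfies
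\[
\chi^{\otimes N}(T')=\chi^{\otimes N}\bigl((\idn-E)\overline T(\idn-E)\bigr)\le\beta'/2 .
\]
By the definition of $\beta'$ this forces $\rho(T')<1-\eps'$. The triangle inequality gives
\[
\sqrt{1-\eps}\le\|T^{1/2}\rho^{1/2}\|_2\le\sqrt{\rho(T')}+\sqrt{\rho(E)} .
\]
Thus $\rho(E)\ge(\eps'-\eps)^2/4$, and (\ref{transfer}) completes the first part.

2. We may replace $E$ by $\overline E$. Decompose the Hilbert space as $\bigoplus_\nu\mathcal U_\nu\otimes\mathcal V_\nu$, where the $\mathcal V_\nu$ are inequivalent irreducible representations of the permutation group. The symmetric operators are those of the form $\bigoplus_\nu A_\nu\otimes\idn$, and they form a space of dimension at most $(N+1)^{d^2}$. Therefore $\omega:=\bigoplus_\nu\idn/\dim\mathcal V_\nu$ is symmetric, commutes with all symmetric operators, and satisfies
\begin{equation}\label{univstate}
\tr\omega\le(N+1)^{d^2},\qquad A\le(\tr A)\,\omega\quad\text{for all symmetric }A\ge0 .
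\end{equation}

Let $\Pi$ be the joint spectral projection of $\omega$ and $\chi^{\otimes N}$ on which $\omega\le(N+1)^{d^2+3}\chi^{\otimes N}$. It is symmetric, and $\chi^{\otimes N}(\idn-\Pi)\le(N+1)^{-3}$ by (\ref{univstate}). Choose a test $G$ attaining $\beta_\eps(\rho,\chi^{\otimes N})$ and set
\[
T:=E^{1/2}\,\Pi\,G\,\Pi\,E^{1/2}.
\]
By (\ref{transfer}), both $\rho(\idn-\Pi)$ and $\rho(\idn-E)$ are at most $N^{-2}$. Since $(\idn-E^{1/2})^2\le\idn-E$, we get $\|(\idn-\Pi E^{1/2})\rho^{1/2}\|_2\le2/N$. Hence $\rho(T)\ge\rho(G)-4/N$.

Finally we apply (\ref{univstate}) to $A=E^{1/2}\sigma^{\otimes N}E^{1/2}$ and obtain
\[
\sigma^{\otimes N}(T)\le\sigma^{\otimes N}(E)\,\tr(G\,\Pi\omega\Pi)\le(N+1)^{d^2+3}\,\sigma^{\otimes N}(E)\,\chi^{\otimes N}(G).\qquad\Box
\]

\section{Proof of the main theorems}

We first collect the known results which we need. For a state $\rho=\sum_xa_x|x\rangle\langle x|$ and a faithful state $\tau=\sum_yb_y|y\rangle\langle y|$, let $Z$ be the random variable which takes the value $\log(a_x/b_y)$ with probability $a_x|\langle x|y\rangle|^2$. It has mean $S(\rho,\tau)$ and variance $V(\rho,\tau)$. For product states it is a sum of independent terms.

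The following bounds are a one-shot form of the results of Li \cite{li}; see also \cite{th}. We include the short argument.

\begin{proposition}\label{li}
Let $h\in\mathbb R$ and $\eps,\delta\in(0,1)$. If $\Prob(Z<h)\le\eps$, then $\beta_\eps(\rho,\tau)\le e^{-h}$. In any case
\[
\beta_\eps(\rho,\tau)\ge\delta e^{-h}\Bigl(\Prob(Z\le h)-\frac\eps{1-\delta}\Bigr).
\]
\end{proposition}

\noindent\textbf{Proof:}
Let $Q_x$ be the spectral projection of $\tau$ for $[0,e^{-h}a_x]$, and let $T$ project onto the span of the vectors $Q_x|x\rangle$. Then $\langle x|T|x\rangle\ge\langle x|Q_x|x\rangle$, so $\rho(T)\ge\Prob(Z\ge h)$. Orthonormalize these vectors in the order of increasing $a_x$. The vector produced at step $x$ lies in the range of $Q_x$, so $\tau(T)\le e^{-h}$.

For the second claim let $T$ be any test. Multiply
\[
|\langle x|y\rangle|^2\le\frac{|\langle x|\idn-T|y\rangle|^2}{1-\delta}+\frac{|\langle x|T|y\rangle|^2}{\delta}
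\]
by $a_x$ and sum over the pairs with $a_x\le e^hb_y$. This gives $\Prob(Z\le h)\le\rho(\idn-T)/(1-\delta)+e^h\tau(T)/\delta$. $\qquad\Box$

\medskip
We use three further standard facts.

\emph{Tomography.} Measuring $k$ copies of $\sigma$ with a fixed informationally complete measurement gives, by Hoeffding's inequality, an estimate $\hat\sigma\in\St$ with
\begin{equation}\label{tomo}
\Prob(\|\hat\sigma-\sigma\|\ge x)\le C_0e^{-a_0kx^2}.
\end{equation}
The constants $a_0,C_0>0$ depend only on $d$.

\emph{Merging tests.} Given tests $T_j$ on $N$ systems, let $P$ be the spectral projection of $\sum_jT_j$ for $(N^{-2},\infty)$. The operator norm of $T_j^{1/2}(\idn-P)$ is at most $1/N$. Hence for all states $\tau$ and all $j$,
\begin{equation}\label{merge}
\tau(P)\ge\tau(T_j)-2/N,\qquad P\le N^2\sum_jT_j .
\end{equation}

\emph{Hirschman's inequality} \cite{hirschman,sbt}. Let $f$ be an entire matrix-valued function which is bounded on a vertical strip. Then $\log\|f\|_2$ at an interior point is at most its integral over the boundary with respect to the harmonic measure of that point.

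\medskip
Fix a regular $\Phi$. Unless indicated otherwise, the constants in $O(\cdot)$ depend only on $d$ and $\Phi$. In particular they are uniform in $\psi\in\St$ and $\vphi\in\overline\Phi$. We always take $p$ small.

The quantities $L,v,w$ refer to the pair $(\psi,\vphi)$. We put $X:=L-\chi(L)\idn$, so that $\chi(X)=0$ and $\chi(X^2)=v+O(p)$. Taylor expansion of the logarithm gives, for $\sigma$ in or near $\overline\Phi$,
\begin{align}
S(\psi,\sigma)&=S(\psi,\chi)-\sigma(X)+O(p^2+\|\sigma-\chi\|^2),\label{taylor1}\\
S(\rho,\chi^{\otimes N})&=nS(\psi,\chi)+mS(\vphi,\chi)=nS(\psi,\chi)+\tfrac12npw+O(np^2).\label{taylor2}
\end{align}
In the second line we used $S(\vphi,\chi)=\frac12p^2\tr(\psi-\vphi)(L-\idn)+O(p^3)$.

Define the fluctuation term
\[
F_\eps:=-\log\beta_\eps(\rho,\chi^{\otimes N})-S(\rho,\chi^{\otimes N}).
\]
Since $V(\vphi,\chi)=O(p^2)$, we have $V(\rho,\chi^{\otimes N})=nV(\psi,\vphi)+O(np)$. Proposition \ref{li} and Chebyshev's inequality therefore yield
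\begin{equation}\label{cheb}
F_\eps\ge-O\bigl(\sqrt{n/\eps}\bigr),\qquad F_{1/2}\le O(\sqrt n).
\end{equation}

\medskip\noindent
\textbf{Proof of Theorem \ref{main}:}\\
\textsl{1. Proof of the lower bounds on the loss.}
Fix $\eta\in(0,1)$ and consider the strip $-1\le\operatorname{Re}z\le\eta$. The harmonic measure of the point $0$ gives mass $\eta/(1+\eta)$ to the line $\{-1+it\}$ and mass $1/(1+\eta)$ to the other boundary line. Let $\nu$ be its normalized restriction to the first line, regarded as a distribution of $t$.

Choose $K$ with $\nu([-K,K])>1/(1+\eta)$. We call a Borel set $I\subseteq[-K,K]$ \emph{large} if $\nu(I)\ge1/(1+\eta)$, and we write $\langle\cdot\rangle_I$ for the $\nu$-average over $I$.

Put
\[
A(z):=e^{pzX/2}\chi^{1/2},\qquad M(s):=\chi(e^{psX}),\qquad
\sigma_t:=\frac{A(-1+it)A(-1+it)^*}{M(-1)} .
\]
Then $\|A(z)\|_2^2=M(\operatorname{Re}z)$, so $\sigma_t$ is a state. For $|s|\le1$ we have $N\log M(s)=s^2\bigl(\frac12npv+O(np^2)\bigr)$. For $|t|\le K$,
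\[
\sigma_t=\chi-\tfrac p2(X\chi+\chi X)+\tfrac{ipt}2(X\chi-\chi X)+O_\eta(p^2).
\]
Hence $\sigma_t=\vphi+O_\eta(p)$ and $\sigma_t(X)=-pv+O_\eta(p^2)$. By (\ref{taylor1}),
\begin{equation}\label{sigmat}
S(\psi,\sigma_t)=S(\psi,\chi)+pv+O_\eta(p^2).
\end{equation}

Let $T$ be a test with $\rho(T)\ge1-\eps$ and let $\eps+n^{-1/2}\le\eps'<1$. Take $E$ from item 1 of Lemma \ref{dilution}, so that $\log\chi^{\otimes N}(E)\ge-O(\log N)$. Hirschman's inequality for $f(z)=E^{1/2}A(z)^{\otimes N}$ gives
\[
(1+\eta)\log\chi^{\otimes N}(E)\le\eta\Bigl(N\log M(-1)+\int\log\sigma_t^{\otimes N}(E)\,d\nu(t)\Bigr)+N\log M(\eta).
\]
It follows that
\[
\int-\log\sigma_t^{\otimes N}(E)\,d\nu(t)\le\tfrac12(1+\eta)npv+O_\eta(np^2+\log N).
\]
The integrand is non-negative, so its average over a large set $I$ is at most $1+\eta$ times this bound.

On the other hand, Lemma \ref{dilution} together with (\ref{taylor2}) and (\ref{sigmat}) shows that for $|t|\le K$,
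\[
-\log\sigma_t^{\otimes N}(T)\le nS(\psi,\sigma_t)-npv+\tfrac12npw+F_{\eps'}-\log\sigma_t^{\otimes N}(E)+O_\eta(np^2+1).
\]
Averaging and using $c=\frac12(v-w)$, we obtain for every large $I$
\begin{equation}\label{lower}
\bigl\langle nS(\psi,\sigma_t)+\log\sigma_t^{\otimes N}(T)\bigr\rangle_I
\ge np\bigl(c(\psi,\vphi)-O(\eta)\bigr)-F_{\eps'}-O_\eta(np^2+\log N).
\end{equation}

Now let $m=\lceil\kappa n\rceil$, let $\{T_n\}$ be $\Psi$-typical, and let $\psi\in\Psi$, $\vphi\in\Phi$. Take $\eps=\frac14$, $\eps'=\frac12$ and let $n\to\infty$. The states $\sigma_t$, $|t|\le K$, converge uniformly to the faithful states belonging to $p=1/(1+\kappa)$. Replacing them by their limits changes the left side of (\ref{lower}) by $o(n)$. By (\ref{cheb}) and Fatou's lemma,
\begin{equation}\label{lowerrate}
\bigl\langle S(\psi,\sigma_t)-r(\sigma_t)\bigr\rangle_I\ge\frac{c(\psi,\vphi)-O(\eta)}\kappa-O_\eta(\kappa^{-2}).
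\end{equation}

To prove item 2, let $\psi_\sigma$ minimize $S(\cdot,\sigma)$ on $\Psi$. By uniqueness, $\psi_\sigma\to\psi$ as $\sigma\to\vphi$. Since $S(\psi_\sigma,\vphi)\ge S(\psi,\vphi)$, we have
\begin{equation}\label{danskin}
0\le S(\psi,\sigma)-S(\Psi,\sigma)\le\tr(\psi_\sigma-\psi)(\log\sigma-\log\vphi)=o(\|\sigma-\vphi\|).
\end{equation}
For large $\kappa$, all $\sigma_t$ with $|t|\le K$ lie in $U$. We apply (\ref{lowerrate}) with $I=[-K,K]$ and use (\ref{danskin}). Letting $\kappa\to\infty$ and then $\eta\to0$ gives item 2.

Suppose that item 3 fails. Then there are $\gamma>0$ and a compact set $B\subset\Phi$ of positive measure such that $\kappa_j\ell_j\le c(\psi,\cdot)-\gamma$ on $B$ for all large $j$. As $p\to0$, the maps $\vphi\mapsto\sigma_t$ tend to the identity in the $C^1$ sense, uniformly for $|t|\le K$. So the measure of $\{\vphi\in B:\sigma_t\notin B\}$ tends to zero, uniformly in these $t$.

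By Fubini's theorem, for large $j$ there is then a $\vphi\in B$ for which $I=\{t\in[-K,K]:\sigma_t\in B\}$ is large. For this $\vphi$ the left side of (\ref{lowerrate}) is at most $(c(\psi,\vphi)-\gamma)/\kappa_j+O_\eta(\kappa_j^{-2})$. This is a contradiction if $\eta$ was chosen small enough.

\medskip\noindent
\textsl{2. Proof of the upper bound on the loss.}
We first fix one pair $\psi\in\St$, $\vphi\in\overline\Phi$ and construct a test $E$ for $\chi^{\otimes N}$. Let $k=\lceil C_1n\rceil$, with $C_1$ to be chosen below; for small $p$ we have $k<N$.

Perform tomography on $k$ systems, and measure $X$ on each of the other $N-k$ systems. Accept if the estimate lies within $C_2\sqrt{(\log N)/k}$ of $\chi$ and the sum of the measured values of $X$ is at least $-C_2\sqrt{N\log N}$. For a suitable constant $C_2$, (\ref{tomo}) and Hoeffding's inequality give $\chi^{\otimes N}(E)\ge1-(N+1)^{-3}$.

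Let $\sigma\in\overline\Phi$ and $y:=\|\sigma-\chi\|$. In the state $\sigma^{\otimes N}$ the two conditions are independent. The first has probability at most $\exp\bigl(-\frac12a_0ky^2+O(\log N)\bigr)$. By the exponential Markov inequality, the second has probability at most
\[
e^{pC_2\sqrt{N\log N}}\,\sigma(e^{pX})^{N-k}.
\]
We have $\sigma(X)=O(y)$, $\sigma(X^2)=v+O(p+y)$ and $N-k=N(1-O(C_1p))$. Therefore
\[
(N-k)\log\sigma(e^{pX})\le n\sigma(X)+\tfrac12npv+O_{C_1}(npy+np^2).
\]
The error term is at most $ny^2+O_{C_1}(np^2)$. We eliminate $\sigma(X)$ by (\ref{taylor1}), whose error term does not depend on $C_1$. Then we fix $C_1$ so large that
\[
-\log\sigma^{\otimes N}(E)\ge n\bigl(S(\psi,\sigma)-S(\psi,\chi)\bigr)-\tfrac12npv+3ny^2-O(\Theta),
\]
where
\[
\Theta:=np^2+\sqrt{np\log N}+\log N .
\]

Now apply item 2 of Lemma \ref{dilution} and (\ref{taylor2}). Note that $\|\sigma-\vphi\|^2\le2y^2+O(p^2)$ and $np\,|c(\psi,\vphi)-c(\psi,\sigma)|\le ny^2+O(np^2)$. We obtain a test $T$ with $\rho(T)\ge1-\eps-4/N$ such that for all $\sigma\in\overline\Phi$,
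\begin{equation}\label{upper}
-\log\sigma^{\otimes N}(T)\ge nS(\psi,\sigma)-np\,c(\psi,\sigma)+F_\eps+n\|\sigma-\vphi\|^2-O(\Theta).
\end{equation}

It remains to remove the dependence on $\psi$ and $\vphi$. Choose an $N^{-2}$-net $\{(\psi_j,\vphi_j)\}$ in $\Psi\times\overline\Phi$ with $N^{O(1)}$ points, and merge the corresponding tests into a projection $P_n$. By (\ref{merge}),
\begin{equation}\label{typeone}
(\psi^{\otimes n}\otimes\vphi^{\otimes m})(P_n)\ge1-\eps-7/N\qquad\text{for all }\psi\in\Psi,\ \vphi\in\overline\Phi .
\end{equation}
Moreover, up to $O(\log N)$, the quantity $-\log\sigma^{\otimes N}(P_n)$ is at least the minimum over the net of the right side of (\ref{upper}).

With $\eps=n^{-1/2}$ the projections are $\Psi$-typical, and $F_\eps\ge-O(n^{3/4})$ by (\ref{cheb}). Since $p\to1/(1+\kappa)=1/\kappa+O(\kappa^{-2})$, item 1 follows. All these estimates are uniform in $\Psi$. $\qquad\Box$

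\medskip\noindent
\textbf{Proof of Theorem \ref{finite}:}
Here the constants may also depend on $\psi$ and $\eps$. We may assume $m\le n^2$, since $0\le R(n,m)\le R(n,n^2)$ for larger $m$. Then $\log N=O(\log n)$. Let $z_\eps$ be the $\eps$-quantile of the standard normal law.

For small $p$, the variable $Z$ of the pair $(\rho,\chi^{\otimes N})$ has variance of order $n$. The third absolute central moments of its summands add up to $O(n)$, because each of the last $m$ summands is bounded and has variance $O(p^2)$. We apply the Berry--Esseen theorem and Proposition \ref{li} with $\delta=n^{-1/2}$, both to this pair and to $(\psi^{\otimes n},\sigma^{\otimes n})$. Uniformly for $\vphi,\sigma\in\overline\Phi$ and $|\eps'-\eps|\le n^{-1/2}$ this gives
\begin{align}
F_{\eps'}&=z_\eps\sqrt{nV(\psi,\vphi)}+O(p\sqrt n+\log n),\label{be1}\\
-\log\beta_\eps(\psi^{\otimes n},\sigma^{\otimes n})&=nS(\psi,\sigma)+z_\eps\sqrt{nV(\psi,\sigma)}+O(\log n).\label{be2}
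\end{align}
The two square roots differ by $O(\sqrt n\,\|\sigma-\vphi\|)$.

For the upper bound we use the projection $P_n$ above, with $\eps-n^{-1/2}$ in place of $\eps$. By (\ref{typeone}) it is admissible for large $n$. The term $n\|\sigma-\vphi\|^2$ in (\ref{upper}) absorbs the difference of the square roots up to a constant. Hence
\[
R(n,m)\le npc_*+O(\Theta+p\sqrt n).
\]

For the lower bound fix $\vphi\in\Phi$ with $c(\psi,\vphi)\ge c_*-\eta$. For small $p$ the states $\sigma_t$ with $|t|\le K$ belong to $\Phi$. Then (\ref{lower}) with $\eps'=\eps+n^{-1/2}$, together with (\ref{be1}) and (\ref{be2}), gives
\[
R(n,m)\ge np\bigl(c_*-O(\eta)\bigr)-O_\eta(np^2+p\sqrt n+\log n).
\]
Finally, $np=(1-p)n^2/m$ and $\sqrt{np\log N}\le\eta\,np+\eta^{-1}\log N$. The estimate follows by choosing $\eta$ small and then $C$ large. The last assertion follows from it and from monotonicity in $m$, because $c_*>0$ for $\psi\ne\idn/d$. $\qquad\Box$

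\medskip\noindent
\textbf{Proof of Theorem \ref{empirical}:}\\
\textsl{1. Necessity of $m_n/n\to\infty$.}
Assume (b), and assume $m_n\le\kappa_0n$ for infinitely many $n$. Choose a regular $\Phi$ and states $\psi$ and $\vphi\in\Phi$ which do not commute. Let $T_n$ be the test that the outcome lies in the closed ball of radius $\gamma$ around $\psi$. These tests are typical for $\psi$. By (b), their loss tends to zero uniformly on $\Phi$ as $\gamma\to0$.

The derivation of (\ref{lowerrate}) applies along the given subsequence for every large $\kappa\ge\kappa_0$, since surplus copies may be ignored. Fix $\eta$ small and then $\kappa$ large. The right side of (\ref{lowerrate}) is then positive and independent of $\gamma$, which is a contradiction.

\medskip\noindent
\textsl{2. Construction of the estimators.}
Both estimators make a guess and then verify it. Tomography on $k=\lceil\sqrt n\rceil$ of the first $n$ systems yields a guess $\hat\psi$. Let $B$ be the closed ball of radius $k^{-1/4}$ around it. Tomography on reference copies yields an estimate $\hat\vphi$.

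On the unused systems we perform a test which accepts every state in $B$ with probability $1-o(1)$, uniformly. The outcome is $\hat\psi$ if the test accepts and $\hat\vphi$ otherwise. By (\ref{tomo}), such an estimator is consistent.

For item 2 we compute $\hat\vphi$ from $\lceil C_3n\rceil$ copies. We have $S(\sigma,\vphi)\le\tr(\sigma-\vphi)^2\vphi^{-1}=O(\|\sigma-\vphi\|^2)$. So for large $C_3$, (\ref{tomo}) gives $\Prob(\hat\vphi\in\Psi)\le C_0e^{-nS(\Psi,\vphi)}$.

We verify with the projection constructed in the proof of Theorem \ref{main} for the null set $B$, using the remaining reference copies. The estimates for that projection are uniform in $B$, and $S(\cdot,\vphi)-c(\cdot,\vphi)/\kappa$ is continuous. Replacing $\kappa$ by $\kappa-C_3$ costs $O(\kappa^{-2})$. This proves item 2.

\medskip\noindent
\textsl{3. Sufficiency of $m_n/n\to\infty$.}
Now $\vphi\in\St$ is arbitrary. We compute $\hat\vphi$ from all $m$ copies and put
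\[
\gamma:=(n/m)^{1/4},\qquad \tilde\vphi:=\frac{\hat\vphi+\gamma\idn}{1+d\gamma}.
\]
Outside an event of probability at most $C_0e^{-a_0\sqrt{nm}}$, which is negligible at speed $n$, we have $\|\hat\vphi-\vphi\|\le\gamma$. Then $\vphi\le(1+d\gamma)\tilde\vphi$.

Let $n'=n-k$ and $s=n^{-1/4}$, and let $S_\alpha(\psi,\vphi):=\frac1{\alpha-1}\log\tr\psi^\alpha\vphi^{1-\alpha}$ be the R\'enyi relative entropy. For $n'$ copies of $\psi'\in B$ and of $\tilde\vphi$, Markov's inequality applied to $e^{-sZ}$ gives
\[
\Prob\bigl(Z<n'S_{1-s}(\psi',\tilde\vphi)-\sqrt n\bigr)\le e^{-n^{1/4}}.
\]
We merge the tests from Proposition \ref{li} over an $n^{-2}$-net of $B$. The resulting projection $P$ is a valid verification test. Outside the negligible event it satisfies
\[
\vphi^{\otimes n'}(P)\le\exp\Bigl(-n'\min_{\psi'\in B}S_{1-s}(\psi',\tilde\vphi)+o(n)\Bigr).
\]

For $\alpha\in(0,1)$ the function $S_\alpha$ is jointly continuous with values in $[0,\infty]$, and it increases to $S$ as $\alpha\uparrow1$. Hence $\liminf_nS_{1-s}(\psi_n,\vphi_n)\ge S(\psi,\vphi)$ whenever $\psi_n\to\psi$ and $\vphi_n\to\vphi$.

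Let $\Psi$ be closed. The large deviation upper bound is trivial if $\vphi\in\Psi$. Otherwise, for large $n$ and outside the negligible event, an outcome in $\Psi$ requires both $\hat\psi\in\Psi$ and acceptance. By compactness we get $\limsup_n\frac1n\log\Prob_{n,\vphi}(\Psi)\le-S(\Psi,\vphi)$.

If $\Psi$ is open, consistency makes the event that the outcome lies in $\Psi$ a $\Psi$-typical test. The large deviation lower bound therefore follows from the converse part of Stein's lemma. $\qquad\Box$

\section{Classical information about the reference state}

The test of Lemma \ref{dilution} acts jointly on the two samples. We now consider tests which receive only classical information about $\vphi$.

First let this information come from the $m$ copies. A test \emph{measures first} if it has the form $T=\sum_xT_x\otimes M_x$, where $\{M_x\}$ is an arbitrary collective measurement on the reference copies and each $T_x$ is a test on the other $n$ systems. In the notation of (\ref{cformula}) put
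\[
c'(\psi,\vphi):=\frac12\sum_{i,j}|\psi_{ij}|^2\Bigl(\frac{\Lambda_{ij}}{\lambda_i\lambda_j}-\frac1{\Lambda_{ij}}\Bigr).
\]

\begin{theorem}\label{measurefirst}
For tests which measure first, item 2 of Theorem \ref{main} holds with $c'(\psi,\vphi)$ in place of $c(\psi,\vphi)$. Moreover, $c'(\psi,\vphi)>c(\psi,\vphi)$ unless $\psi$ and $\vphi$ commute.
\end{theorem}

We do not claim that $c'$ is attained by such tests.

Next let $m=0$, and let the information be supplied by someone who knows $\vphi$. For $\Psi=\{\psi\}$, denote by $\mathcal N(\delta)$ the smallest number of typical sequences of tests such that at each $\vphi\in\Phi$ one of them has loss at most $\delta$. The classical analogue of this number is $1$.

\begin{theorem}\label{bits}
Let $\Phi$ be regular and $\psi\neq\idn/d$. Then
\[
\log\mathcal N(\delta)=(d^2-d)\log(1/\delta)+O(1)\qquad\text{as }\delta\to0,
\]
with a constant depending on $\psi$ and $\Phi$.
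\end{theorem}

Both lower bounds come from the fact that the loss of a fixed test can grow to first order when the reference state moves. To quantify this, let
\[
d\mu(t):=\frac{\pi\,dt}{2\cosh^2\pi t},\qquad L_t:=\vphi^{-1/2+it}\,\psi\,\vphi^{-1/2-it}.
\]
The probability measure $\mu$ satisfies $\int e^{i\xi t}d\mu(t)=\xi/(2\sinh(\xi/2))$. Hence $\int L_t\,d\mu(t)=L$; compare \cite{sbt}.

\begin{lemma}\label{firstorder}
Let $\vphi\in\overline\Phi$, and let $\Delta_t=\sum_\xi D_\xi e^{i\xi t}$ be a finite sum with real frequencies which is Hermitian and traceless for all real $t$. Suppose that $a:=\sum_\xi\|D_\xi\|$ is sufficiently small. Then every test $T$ on $n$ systems with $\psi^{\otimes n}(T)\ge\frac12$ satisfies
\[
\int\Bigl(S(\psi,\vphi+\Delta_t)+\frac1n\log(\vphi+\Delta_t)^{\otimes n}(T)\Bigr)d\mu(t)
\ge\int\tr\bigl((L_t-L)\Delta_t\bigr)\,d\mu(t)-O(a^2)-o(1),
\]
where $o(1)\to0$ as $n\to\infty$, uniformly in $T$.
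\end{lemma}

\noindent\textbf{Proof:}
Write
\[
W(t):=\vphi^{-1/2-it}\Delta_t\,\vphi^{-1/2+it}=\sum_\xi W_\xi e^{i\xi t}.
\]
Then $W_{-\xi}=W_\xi^*$ and $\sum_\xi\|W_\xi\|=O(a)$. On the strip $0\le\operatorname{Re}z\le\frac12$ define
\[
Y(z):=\sum_\xi W_\xi\,\frac{e^{\xi z}-1}{2\sinh(\xi/2)},\qquad G(z):=\vphi^ze^{Y(z)},
\]
where the term for $\xi=0$ is $W_0z$. We have $Y(0)=0$, $Y'(0)=\int W d\mu$ and $Y(z)=O(a(1+|z|))$. Moreover,
\[
Y(s+it)+Y(s+it)^*=\sum_\xi W_\xi e^{i\xi t}\,\frac{\sinh\xi s}{\sinh(\xi/2)} .
\]
This is $O(a)$ on the strip, vanishes for $s=0$, and equals $W(t)$ for $s=\frac12$. So $G$ is bounded on the strip and unitary on the left boundary line. On the right boundary line,
\[
e^Ye^{Y^*}=\idn+\int_0^1e^{uY}We^{uY^*}du=\idn+W+O(a^2(1+|t|)),
\]
and therefore
\begin{equation}\label{rightline}
G(\tfrac12+it)\,G(\tfrac12+it)^*\le\bigl(1+O(a^2(1+|t|))\bigr)(\vphi+\Delta_t).
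\end{equation}

Let $\theta=n^{-1/2}$, $\alpha=1/(1-2\theta)$ and $B:=G(\theta)^{-1}\psi\,(G(\theta)^{-1})^*$. Put
\[
A(z):=G(z)B^{\alpha(1/2-z)},
\]
with powers taken on the support of $B$. Then $A(\theta)A(\theta)^*=\psi$. On the left line $\|A\|_2^2=\tr B^\alpha$, and on the right line $AA^*\le GG^*$.

The harmonic measure of the point $\theta$ has mass $1-2\theta$ on the left line. On the right line it equals $2\theta\mu_\theta$, where
\[
d\mu_\theta(t)=\frac{\sin2\pi\theta}{2\theta\,(\cosh2\pi t+\cos2\pi\theta)}\,dt .
\]
Hirschman's inequality for $T^{1/2}A(z)^{\otimes n}$, together with (\ref{rightline}), gives
\begin{equation}\label{hirsch2}
-\frac{\log2}n\le\frac1\alpha\log\tr B^\alpha+2\theta\Bigl(\int\frac1n\log(\vphi+\Delta_t)^{\otimes n}(T)\,d\mu_\theta(t)+O(a^2)\Bigr).
\end{equation}

The first term on the right equals $\log\tr B-2\theta H_\alpha(B/\tr B)$, where $H_\alpha$ is the R\'enyi entropy. As $\theta\to0$ this entropy tends to $-\tr\psi\log\psi$, and $\tr B=1-2\theta\tr\psi(\log\vphi+Y'(0))+O(\theta^2)$. Hence
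\[
\frac1\alpha\log\tr B^\alpha=2\theta\Bigl(S(\psi,\vphi)-\int\tr(L_t\Delta_t)\,d\mu(t)+o(1)\Bigr).
\]
The integrand in (\ref{hirsch2}) is bounded uniformly in $T$, because $\psi\le O(1)(\vphi+\Delta_t)$. Also $\mu_\theta\to\mu$ in total variation. We divide (\ref{hirsch2}) by $2\theta$ and insert $S(\psi,\vphi+\Delta_t)=S(\psi,\vphi)-\tr L\Delta_t+O(a^2)$. This proves the lemma. $\qquad\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{measurefirst}:}
Let $P_\sigma(x):=\sigma^{\otimes m}(M_x)$. By typicality, the set $\Gamma:=\{x:\psi^{\otimes n}(T_x)\ge\frac12\}$ satisfies $P_\vphi(\Gamma)\to1$. Let $Q$ be $P_\vphi$ conditioned on $\Gamma$. Monotonicity of the relative entropy gives, uniformly for $\sigma\in\overline\Phi$,
\[
S(Q,P_\sigma)\le\frac{S(P_\vphi,P_\sigma)+1}{P_\vphi(\Gamma)}-\log P_\vphi(\Gamma)\le n\kappa S(\vphi,\sigma)+o(n).
\]
By Jensen's inequality,
\begin{equation}\label{jensen}
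\frac1n\log\sigma^{\otimes N}(T)\ge\sum_xQ(x)\frac1n\log\sigma^{\otimes n}(T_x)-\kappa S(\vphi,\sigma)-o(1).
\end{equation}

In an eigenbasis of $\vphi$ define $(\Delta_t)_{ij}:=\kappa^{-1}\Lambda_{ij}(L_t-L)_{ij}$. The diagonal entries vanish, so $\vphi+\Delta_t$ is a state in $U$ for large $\kappa$. With $q(t):=\sum_{i,j}\Lambda_{ij}|(L_t-L)_{ij}|^2$ we have
\[
\tr\bigl((L_t-L)\Delta_t\bigr)=\frac{q(t)}\kappa,\qquad
\kappa S(\vphi,\vphi+\Delta_t)=\frac{q(t)}{2\kappa}+O(\kappa^{-2}).
\]
Since $L$ is the mean of $L_t$,
\[
\int q\,d\mu=\sum_{i,j}\Lambda_{ij}|\psi_{ij}|^2\Bigl(\frac1{\lambda_i\lambda_j}-\frac1{\Lambda_{ij}^2}\Bigr)=2c'(\psi,\vphi).
\]
We put $\sigma=\vphi+\Delta_t$ in (\ref{jensen}), integrate over $t$, and apply Lemma \ref{firstorder} to each $T_x$ with $x\in\Gamma$. Fatou's lemma yields
\[
\int\bigl(S(\psi,\vphi+\Delta_t)-r(\vphi+\Delta_t)\bigr)d\mu(t)\ge\frac{c'(\psi,\vphi)}\kappa-O(\kappa^{-2}).
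\]
Together with (\ref{danskin}) this proves the first claim.

For the second claim we compare $c'$ and $c$ term by term. We need $\Lambda_{ij}^3>\lambda_i\lambda_j(\lambda_i+\lambda_j)/2$ whenever $\lambda_i\ne\lambda_j$. With $x=\frac12|\log(\lambda_i/\lambda_j)|$ this is Lazarevi\'c's inequality $(\sinh x/x)^3>\cosh x$. It holds because the derivative of $\sinh x\cosh^{-1/3}x$ is $\frac23\cosh^{2/3}x+\frac13\cosh^{-4/3}x$, which exceeds $1$ for $x>0$. $\qquad\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{bits}:}\\
\textsl{1. Proof of the lower bound.}
Choose $\vphi_0\in\Phi$ with two properties: the numbers $\xi_{ij}:=\log(\lambda_i/\lambda_j)$, $i\neq j$, are distinct and non-zero, and $\psi_{ij}\neq0$ for all $i\neq j$. Both properties are generic, because $\psi\ne\idn/d$. Let $\mathcal O\subset\Phi$ be a small neighbourhood of $\vphi_0$ in its unitary orbit, which is a manifold of dimension $d^2-d$. Constants may now depend on $\psi$ and $\vphi_0$.

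Suppose that one typical sequence has loss at most $\delta$ at two different points $\vphi$ and $\vphi'=\vphi+\Delta$ of $\mathcal O$. As in \cite{msw} we use geometric means. For $u\in[0,1]$ the mean
\[
\vphi\#_u\vphi':=\vphi^{1/2}(\vphi^{-1/2}\vphi'\vphi^{-1/2})^u\vphi^{1/2}=\vphi+u\Delta+O(\|\Delta\|^2)
\]
is multiplicative under tensor products. The arithmetic--geometric mean inequality for operators implies $\tr T(A\#_uB)\le(\tr TA)^{1-u}(\tr TB)^u$. Hence, uniformly in $u\in[0,1]$,
\begin{equation}\label{segment}
S(\psi,\vphi+u\Delta)+\frac1n\log(\vphi+u\Delta)^{\otimes n}(T_n)\le\delta+O(\|\Delta\|^2)+o(1).
\end{equation}

In the eigenbasis of $\vphi$ consider the real function
\[
g(t):=\tr\bigl((L_t-L)\Delta\bigr)=\sum_{i\neq j}\frac{\psi_{ij}\Delta_{ji}}{\sqrt{\lambda_i\lambda_j}}\Bigl(e^{i\xi_{ij}t}-\frac{\xi_{ij}}{2\sinh(\xi_{ij}/2)}\Bigr).
\]
The functions in brackets are linearly independent. The diagonal of $\Delta$ is $O(\|\Delta\|^2)$, since $\vphi$ and $\vphi'$ have the same simple spectrum. So for small $\mathcal O$ there are $b_1,b_2>0$ with
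\[
\int g\,d\mu=0,\qquad\int g^2d\mu\ge b_1\|\Delta\|^2,\qquad|g|\le b_2\|\Delta\| .
\]
We apply Lemma \ref{firstorder} to $\Delta_t=u(t)\Delta$, where $u(t):=\frac12+g(t)/(2b_2\|\Delta\|)\in[0,1]$. With (\ref{segment}) this gives
\[
\delta+O(\|\Delta\|^2)\ge\int ug\,d\mu\ge\frac{b_1}{2b_2}\|\Delta\| .
\]
For small $\mathcal O$ we conclude that $\|\Delta\|=O(\delta)$. Each sequence thus serves a subset of $\mathcal O$ of diameter $O(\delta)$, so at least a constant times $\delta^{-(d^2-d)}$ sequences are needed.

\medskip\noindent
\textsl{2. Proof of the upper bound.}
Fix an orthonormal basis. Let $Q_n$ project onto the product basis vectors whose empirical distribution is within $n^{-1/4}$ of the diagonal of $\psi$. Let $\Pi_n$ be typical projections for $\psi$ of rank $\exp(-n\tr\psi\log\psi+o(n))$.

The tests $Q_n\Pi_nQ_n$ are typical for $\psi$. For every faithful $\sigma$ which is diagonal in the basis, we have $Q_n\sigma^{\otimes n}Q_n\le\exp(n\tr\psi\log\sigma+o(n))\idn$. So their loss at $\sigma$ is zero.

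Orthonormal bases modulo phases form a compact manifold of dimension $d^2-d$, which has a $\delta$-net with $O(\delta^{-(d^2-d)})$ points. Each $\vphi\in\Phi$ lies within $O(\delta)$ of a state $\sigma$ which has the same spectrum and is diagonal in a basis from the net. Then $\vphi\le(1+O(\delta))\sigma$, and the corresponding sequence has loss $O(\delta)$ at $\vphi$. $\qquad\Box$

\section{Two examples}

1. Let $d=2$, let $\vphi$ have the eigenvalues $1-\lambda$ and $\lambda\in(0,\frac12)$, and let $\psi$ be the pure state given by an equal superposition of the two eigenvectors. With $\Lambda=(1-2\lambda)/\log\frac{1-\lambda}\lambda$ we find
\[
c(\psi,\vphi)=\frac{1-2\Lambda}{8\Lambda^2},\qquad
c'(\psi,\vphi)=\frac14\Bigl(\frac\Lambda{\lambda(1-\lambda)}-\frac1\Lambda\Bigr).
\]
As $\lambda\to0$,
\[
c(\psi,\vphi)\sim\frac18\log^2\frac1\lambda,\qquad c'(\psi,\vphi)\sim\frac1{4\lambda\log(1/\lambda)} .
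\]
Since $S(\psi,\vphi)\sim\frac12\log(1/\lambda)$, the optimal constant is quadratic in the relative entropy, while the constant of any test which measures first is exponential in it.

For $\lambda=10^{-6}$ we have $c\approx20$ and $c'\approx18000$. To reach the same very small loss in a small neighbourhood of this $\vphi$, a test which measures first needs more than $800$ times as many reference copies as the optimal one.

\medskip
2. The lower bounds do not extend to arbitrary families of reference states. Let $\psi$ be pure and let $\Phi$ consist of all other pure states. This contains the family used in the second example of \cite{sanov}, so for $m=0$ no typical sequence attains the infinite rate $S(\psi,\vphi)$ uniformly on it.

Now let $P_n$ project onto the orthogonal complement of the symmetric subspace of all $n+m$ systems. Then $\vphi^{\otimes(n+m)}(P_n)=0$ for every pure $\vphi$. A symmetric vector is invariant under each of $\min(n,m)$ disjoint transpositions between the two samples, and hence
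\[
(\psi^{\otimes n}\otimes\vphi^{\otimes m})(\idn-P_n)\le\Bigl(\frac{1+\tr\psi\vphi}2\Bigr)^{\min(n,m)} .
\]
For this family any sequence $m_n\to\infty$, however slow, restores universality. For an open family of faithful states and the same $\psi$, Theorem \ref{main} shows that no linear number of copies does.

\end{document}
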